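\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\uw}{\underline{w}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{An exact master equation for discrete-time Stackelberg mean field
games with multiple leaders and one public poll}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a discrete-time Stackelberg mean field game with finitely many
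leaders, finitely many major followers and a continuum of minor followers.
Types and actions are finite, types are private and conditionally independent,
and the leaders commit at the outset to policies. Policies, rewards and kernels
are continuous in the mean field. The master equation proposed by Vasal (2022)
assumes that a fixed point exists, and we show that its output need not be an
equilibrium. We give a replacement for the game with two additions: leaders may
randomize over commitments, and before play each minor follower submits one
payoff-irrelevant bit, on whose population average the commitments may depend.
The followers' choice among their equilibria is part of the solution. We prove
that an exact equilibrium then always exists, and that a backward-forward
recursion gives precisely the equilibrium outcomes, for finite and for
discounted infinite horizons. It consists of a set-valued equation on a
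finite-dimensional state and one threshold per leader, the latter obtained from
a recursion on families of sets. Neither addition can be dropped. A two-leader,
three-period game with leader rewards in $[0,1]$ has no
$\varepsilon$-equilibrium for $\varepsilon<1/2$ if commitments are
deterministic, or if the poll is omitted or rounded to countably many values.
\end{abstract}

\section{Introduction}

Electricity retailers publish tariffs that react to aggregate demand, platforms
announce fee schedules, and neighbouring jurisdictions legislate tax rules. In
each case several institutions bind themselves to a rule, and one large
population responds to all the rules at once. We ask whether such rules can be
in equilibrium with one another, and how their outcomes can be found one period
at a time.

Stochastic games~\cite{Sh53} are the usual model of strategic interaction over
time, and mean field games~\cite{HMC06,LL07} are their counterpart for a
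continuum of small players. When types are private, the common information
approach~\cite{NMT13} supplies a public belief on which equilibria can be built
by backward recursion~\cite{VSA19}. Vasal and Berry~\cite{VB22} carried this
method over to a mean field game with one Stackelberg leader. Vasal~\cite{Va22}
allowed several leaders and major followers, and called the solution a
Stackelberg mean field equilibrium with multiple leaders (SMFE-ML). Theorem~1
of~\cite{Va22} states that if a certain fixed-point equation can be solved in
every period, then the resulting policies form an SMFE-ML. Theorem~2 there
states a converse.

An improvement of that theorem faces two obstacles. The first is that optimal
commitments are time inconsistent~\cite{KP77}. In Section~\ref{sec:ex} we give
a two-period game in which the equation of~\cite{Va22} is solvable and its
solution is not an equilibrium, so the recursion itself has to be replaced.
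Formulations that respect commitment are known for a single leader. Dibangoye
et al.~\cite{DLSS25} observe the failure of stagewise optimization and give a
dynamic program over sets for one follower. Guo, Hu and Zhang~\cite{GHZ22} and
Li, Zhang and Zhu~\cite{LZZ26} study a leader who expects the worst equilibrium
of many followers.

The second obstacle is that games with several leaders may have no
equilibrium~\cite{My82,PF05}. One can relax the equilibrium
notion~\cite{Ro26}, or let the followers' choice among their equilibria be part
of the solution~\cite{ACP22}, as we do. The existence theorem of Simon and
Zame~\cite{SZ90} then applies if strategy sets are compact, but sets of
feedback policies are not compact. The work closest to ours is on competing
mechanisms. Yamashita~\cite{Ya10} lets three or more agents report deviations
to the principals of a static game. He shows that the pure equilibrium
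allocations are the incentive compatible ones that give each principal at least
a min-max value taken over mechanisms; this does not imply that such an
allocation exists. Random outcomes are treated in~\cite{PT13}, a repeated game
with private reports in~\cite{GH16}, and secret keys appear in~\cite{ACMP21}.

In this paper the report is a mean field. After the leaders have committed, each
minor follower submits one bit that enters no reward and no kernel, and
commitments may depend on the fraction of ones. We call this the \emph{poll}.
Leaders may also randomize independently over commitments. In the model of
Section~\ref{sec:model} (finite types and actions, conditionally independent
types, continuity in the mean field) we prove the following.
\begin{enumerate}
\item An exact SMFE-ML exists for any number of leaders and major followers.
No fixed point is assumed, and no monotonicity, convexity or uniqueness of the
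followers' response is needed (Theorem~\ref{th:main}).
\item A backward-forward recursion gives all equilibrium outcomes and no
others. The competition among the leaders reduces to one max-min threshold per
leader, and each threshold is computed separately
(Theorems~\ref{th:main} and~\ref{th:conv}). This extends to the discounted
infinite horizon, for which~\cite{Va22} gives no proof (Theorem~\ref{th:inf}).
\item Without the poll, every equilibrium outcome is still among those given by
the recursion. However, even approximate equilibria can fail to exist if the
poll is absent or takes countably many values, or if commitments are
deterministic (Theorem~\ref{th:sharp}).
\end{enumerate}

The idea of having followers report deviations is Yamashita's. Carrying
continuation values in a set-valued recursion goes back
to~\cite{APS90,PS01}; see~\cite{IZ24,AM26} for mean field games. The difficulty
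here is that the poll is a single public number, so a deviating leader's
commitment reacts to the same report that triggers her punishment. We let the
other leaders decode the poll with independent random codebooks. Whatever the
deviator does, almost surely some report selects exactly the right punishment
for the policy that the same report selects for her (Lemma~\ref{lem:code}). The
proof uses the second moment method for percolation on trees~\cite{Ly92}. Each
leader is thereby held to what she can guarantee alone. These guarantees can be
met simultaneously, which gives existence. To our knowledge this construction,
and the failure of every countable poll, are new.

Section~\ref{sec:model} gives the model and Section~\ref{sec:prelim} the
equilibrium notion. Section~\ref{sec:alg} contains the recursion and the main
theorems. Sections~\ref{sec:nopoll} and~\ref{sec:inf} treat coarse polls and
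the infinite horizon, and Section~\ref{sec:concl} concludes. Proofs are in the
appendices.

\subsection{Notation}
Subscripts indicate dates or histories, superscripts indicate players, and
$-i$ means that the entry of player $i$ is deleted. We write
$a_{1:t}=(a_1,\dots,a_t)$, and $\cZ_{1:t}=\cZ_1\times\dots\times\cZ_t$. The
simplex on a finite set $\cX$ is $\cP(\cX)$. Products carry the product
topology. The outer expectation $\E^*$ of a bounded function is the infimum of
the expectations of its measurable majorants.

\section{Model}\label{sec:model}

There are $K\ge1$ leaders, indexed by $i$, and $M\ge 0$ major followers. We call
these $K+M$ players \emph{large} and index them by $n$. There is also a
continuum of minor followers, marked by $f$. The index $k$ ranges over the
major followers and $f$. The horizon $T$ is finite until
Section~\ref{sec:inf}, and the discount factor is $\delta\in(0,1]$.

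At date $t$, large player $n$ has a private type $x^n\in\cX^n_t$ and takes an
action $a^n\in\cA^n_t$. We write $x$ and $a\in\cA_t$ for the profiles of the
large players. A minor follower has a private type $x^f\in\cX^f_t$ and takes an
action $b\in\cA^f_t$. All these sets are finite and nonempty. The mean field
$z_t\in\cZ_t=\cP(\cX^f_t)$ is the distribution of the minor followers' types.
Each player observes $z_{1:t}$, the history $h=a_{1:t-1}$, and his or her own
types and actions.

Initial types are independent, with laws $\pi^n_1$ and $z_1$. New types are
drawn independently from kernels $Q^n_t(\cdot|z,x^n,a)$ and
$Q^f_t(\cdot|z,x^f,b,a)$. Rewards are $R^n_t(z,x,a)$ and $R^f_t(z,x,a,x^f,b)$.
Kernels and rewards are continuous in $z$, and rewards are bounded in absolute
value by $\bar R$.

A \emph{prescription} of player $n$ is a map $\gamma^n:\cX^n_t\to\cP(\cA^n_t)$,
and $\Gamma^n_t$ is the set of these. Prescriptions $\gamma^f$ are defined in
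the same way. The next mean field is
\begin{equation}
\phi_t(z,\gamma^f,a)=\sum_{x^f,b}z(x^f)\gamma^f(b|x^f)\,Q^f_t(\cdot|z,x^f,b,a).
\label{eq:phi}
\end{equation}
A \emph{policy} $\sigma^i$ of leader $i$ assigns to each history $h=a_{1:t-1}$
a continuous map $\sigma^i_h:\cZ_{1:t}\to\Gamma^i_t$. With the uniform topology
on each component, the set $\Sigma^i$ of policies is Polish. The subset
$\Sigma^i_0$ of policies that ignore the mean fields is compact. Type sets may
depend on $t$, so policies that use past private types are covered by letting
the type record its own past.

Three points differ from the description in~\cite{Va22}.
\begin{itemize}
\item A player's kernel does not depend on the types of other players. This is
the form used in Appendix~A of~\cite{Va22} to factorize beliefs.
\item Equation~\eqref{eq:phi} uses the realized action profile, where
\cite{Va22} averages over it. The two agree when $Q^f_t$ does not depend on $a$.
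\item Policies are continuous in the mean field. Some such restriction is needed
for the followers' game to have a solution. A leader could otherwise make an
action strictly attractive when fewer than half of the population take it, and
strictly unattractive in all other cases.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Stackelberg mean field equilibrium with multiple leaders}

For a policy profile $\sigma$ of the leaders, let $\cE(\sigma)$ be the set of
equilibria of the followers' game. For $e\in\cE(\sigma)$, let $w^i(e)$ be the
expected discounted reward of leader $i$. The next subsection defines these
objects explicitly and shows that each $\cE(\sigma)$ is a nonempty subset of one
compact metrizable space $\cE$.

Let $\cQ\subseteq[0,1]$ be a nonempty Borel set of poll results. The \emph{full
poll} is $\cQ=[0,1]$. A rounded poll has countable $\cQ$, and a single point
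means that there is no poll. Before any type is drawn, the following happens.
\begin{enumerate}
\item The leaders simultaneously choose \emph{commitments}, which are Borel maps
$c^i:\cQ\to\Sigma^i$.
\item The followers see $c=(c^1,\dots,c^K)$ and a common signal $\omega^0$,
uniform on $[0,1]$. Each minor follower submits a bit, and the resulting value
$q\in\cQ$ is announced.
\item Leader $i$ is bound to the policy $c^i(q)$, and the followers play an
element of $\cE(c(q))$.
\end{enumerate}
An individual bit affects no reward or kernel and does not move $q$. Every
$q\in\cQ$ is therefore consistent with optimal behaviour. Accordingly, a
\emph{response} $r$ assigns to each $(c,\omega^0)$ a value $q\in\cQ$ and an
element $e_r(c,\omega^0)\in\cE(c(q))$.

Following~\cite{Au64}, a \emph{random commitment} $C^i$ is a jointly Borel map
$(\omega^i,q)\mapsto C^i(\omega^i,q)\in\Sigma^i$, where the seed $\omega^i$ is
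drawn from a standard Borel probability space. The variables
$\omega^0,\dots,\omega^K$ are independent. Followers see the realized
commitments, and we suppress the seeds.

\begin{definition}\label{def:eq}
Random commitments $C$ and a response $r$ form an \emph{$\varepsilon$-SMFE-ML} if
$e_r(C,\omega^0)$ is measurable and, for each leader $i$ and each random
commitment $\hat C^i$,
\begin{equation}
\E^*\big[w^i(e_r(\hat C^i,C^{-i},\omega^0))\big]\le
\E\big[w^i(e_r(C,\omega^0))\big]+\varepsilon. \label{eq:eq}
\end{equation}
For $\varepsilon=0$ we say SMFE-ML. The \emph{outcome} is the law of
$e_r(C,\omega^0)$ on $\cE$.
\end{definition}

The response is part of the equilibrium, as in subgame perfection. Leaders
commit once, so their optimality is required at the outset only. In
\cite{Va22} it is also required at later histories, and
Section~\ref{sec:ex} shows that this can be impossible.

\subsection{Common agent approach}

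As in~\cite{NMT13,VSA19}, we describe play by prescriptions that depend on
public information. A \emph{state} at date $t$ is
$s=(\pi,z)\in\cS_t=\prod_n\cP(\cX^n_t)\times\cZ_t$, where $\pi^n$ is the common
belief about the type of player $n$. The initial state is $s_1=(\pi_1,z_1)$. A
\emph{value vector} $y=(w,v)$ lists a number $w^i$ for each leader and a number
$v^k(x^k)$ for each $k$ and each $x^k\in\cX^k_t$. Put
$L_t=\bar R\sum_{t'=t}^T\delta^{t'-t}$, so that $L_{T+1}=0$. Let $\cB_t$ be the
compact set of pairs $(s,y)$ with $s\in\cS_t$ and $\|y\|_\infty\le L_t$.

Fix $t$ and $s$, prescriptions $\gamma=((\gamma^n)_n,\gamma^f)$, posteriors
$\rho^n:\cA^n_t\to\cP(\cX^n_t)$, and a continuation pair
$(s_a,y_a)\in\cB_{t+1}$ for each $a\in\cA_t$. The updating conditions are
\begin{gather}
\rho^n(x^n|a^n)\sum_{\bar x}\pi^n(\bar x)\gamma^n(a^n|\bar x)
=\pi^n(x^n)\gamma^n(a^n|x^n), \label{eq:bayes}\\
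\pi^n_a=\sum_{x^n}\rho^n(x^n|a^n)\,Q^n_t(\cdot|z,x^n,a),\qquad
z_a=\phi_t(z,\gamma^f,a). \label{eq:upd}
\end{gather}
Thus posteriors are unrestricted after actions of probability zero. Write
$\pi(x)=\prod_n\pi^n(x^n)$ and $\gamma(a|x)=\prod_n\gamma^n(a^n|x^n)$. For a
major follower $j$ and for the minor followers, set
\begin{align*}
U^j(x^j,a^j)&=\sum_{x^{-j},a^{-j}}\pi^{-j}(x^{-j})\gamma^{-j}(a^{-j}|x^{-j})
\Big[R^j_t(z,x,a)+\delta\sum_{\bar x}Q^j_t(\bar x|z,x^j,a)v^j_a(\bar x)\Big],\\
U^f(x^f,b)&=\sum_{x,a}\pi(x)\gamma(a|x)
\Big[R^f_t(z,x,a,x^f,b)+\delta\sum_{\bar x}Q^f_t(\bar x|z,x^f,b,a)v^f_a(\bar x)\Big].
\end{align*}
The evaluation and incentive conditions are
\begin{gather}
w^i=\sum_{x,a}\pi(x)\gamma(a|x)\big[R^i_t(z,x,a)+\delta w^i_a\big],\qquad
v^k(x^k)=\sum_{b\in\cA^k_t}\gamma^k(b|x^k)U^k(x^k,b), \label{eq:eval}\\
v^k(x^k)\ge U^k(x^k,b)\quad\text{for all }k,\ x^k\in\cX^k_t,\ b\in\cA^k_t.
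\label{eq:ic}
\end{gather}
We say that $(\gamma,\rho,(s_a,y_a)_a)$ \emph{generates} $(s,y)$ if
\eqref{eq:bayes}--\eqref{eq:ic} hold. This is a closed condition, and it implies
$(s,y)\in\cB_t$. It places no incentive constraint on the leaders.

\begin{definition}\label{def:plan}
A \emph{plan} $e$ assigns to each history $h=a_{1:t-1}$ a pair
$(s_h,y_h)\in\cB_t$ and, if $t\le T$, a pair $(\gamma_h,\rho_h)$. We require
that $s_\emptyset=s_1$ and that $(\gamma_h,\rho_h,(s_{ha},y_{ha})_a)$ generates
$(s_h,y_h)$ whenever $t\le T$. The plan \emph{follows} $\sigma^i$ if
$\gamma^i_h=\sigma^i_h(z_{1:t})$ for all such $h$, where $z_{1:t}$ are the
plan's mean fields along $h$. The set of plans is $\cE$, the set of plans that
follow $\sigma^1,\dots,\sigma^K$ is $\cE(\sigma)$, and $w^i(e)=w^i_\emptyset$.
\end{definition}

The first lemma says that plans are perfect Bayesian equilibria among the
followers. Both lemmas are proved in Appendix~\ref{app:fol}.

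\begin{lemma}\label{lem:pbe}
Consider a family that meets the requirements on a plan, except possibly
\eqref{eq:ic}. Then $w^i_\emptyset$ is the expected discounted reward of leader
$i$. Moreover, \eqref{eq:ic} holds at every history if and only if no follower,
at any history $h$ and with beliefs $\pi_h$, gains by switching to another
strategy. That strategy may depend on all of his observations.
\end{lemma}

\begin{lemma}\label{lem:exist}
The space $\cE$ is compact and metrizable, and each $w^i$ is continuous on it.
The set of pairs $(\sigma^i,e)$ such that $e$ follows $\sigma^i$ is closed in
$\Sigma^i\times\cE$. For every $\sigma$, the set $\cE(\sigma)$ is nonempty.
\end{lemma}

\subsection{Why stagewise optimization fails}\label{sec:ex}

The following is a form of the classical time inconsistency
example~\cite{KP77}. Let $T=2$ and $\delta=1$. At date~1 a major follower
chooses an investment $b\in\{0,1\}$, which becomes his next type. At date~2
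leader~1 chooses a tax $a\in\{0,1\}$. The follower receives $-b$ and then
$2b(1-a)$. The leader receives $2b$ and then $a$. All other players have one
type and one action.

The recursion of~\cite{Va22} lets the leader optimize at date~2 first, which
gives $a=1$ in every state. Then $b=0$, and she earns $1$. If she commits to
$a=0$, the unique best response is $b=1$, and she earns $2$. So the recursion is
solvable, but its output violates the leader's inequality in Theorem~1
of~\cite{Va22}. The same argument shows that no policy is optimal for her both
at the outset and at all histories of date~2.

\section{Algorithm for SMFE-ML computation}\label{sec:alg}

\subsection{Backward recursion}

For $W\subseteq\cB_{t+1}$, define
\[
\Psi_t(W)=\big\{(s,y):\ \text{some }(\gamma,\rho,(s_a,y_a)_a)\text{ with all }
(s_a,y_a)\in W\text{ generates }(s,y)\big\}.
\]
We also need this operator with the rule of one leader held fixed. Let
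$g:\cZ_{1:t}\to\Gamma^i_t$ be continuous, and let
$D_a\subseteq\cZ_{1:t}\times\cB_{t+1}$ for $a\in\cA_t$. Define
$\Psi^i_t(g,(D_a)_a)$ as the set of $(z_{1:t-1},s,y)$, with $s=(\pi,z_t)$, for
which $(s,y)$ is generated by some $(\gamma,\rho,(s_a,y_a)_a)$ satisfying
\[
\gamma^i=g(z_{1:t}),\qquad (z_{1:t},s_a,y_a)\in D_a\ \text{ for all }a.
\]
The master equation is the following recursion.
\begin{enumerate}
\item Set $W_{T+1}=\cB_{T+1}$ and $\cD^i_{T+1}=\{\cZ_{1:T}\times\cB_{T+1}\}$ for
each leader $i$.
\item For $t=T,\dots,1$, set
\begin{align}
W_t&=\Psi_t(W_{t+1}), \label{eq:W}\\
\cD^i_t&=\big\{\Psi^i_t(g,(D_a)_a):\ g\text{ continuous},\
D_a\in\cD^i_{t+1}\text{ for all }a\big\}. \label{eq:D}
\end{align}
\item Define the \emph{threshold} of leader $i$ by
\begin{equation}
\uw^i=\sup_{D\in\cD^i_1}\ \min\{w^i:\ (s_1,(w,v))\in D\}. \label{eq:thr}
\end{equation}
\end{enumerate}

\subsection{Forward recursion}

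Put $s_\emptyset=s_1$ and choose $y_\emptyset$ with $(s_1,y_\emptyset)\in W_1$.
Given $(s_h,y_h)\in W_t$, choose $(\gamma_h,\rho_h,(s_{ha},y_{ha})_a)$ that
generates it and has all continuation pairs in $W_{t+1}$. This is possible
by~\eqref{eq:W}. We call any family obtained in this way an \emph{output}.

\begin{lemma}\label{lem:rec}
(a) The outputs are exactly the plans. (b) The minima in~\eqref{eq:thr} exist,
and
\[
\uw^i=\sup_{\sigma^i\in\Sigma^i}G^i(\sigma^i),\qquad\text{where }
G^i(\sigma^i)=\min\{w^i(e):\ e\in\cE\text{ follows }\sigma^i\}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:rec}. Call a Borel probability distribution
$\nu$ on outputs \emph{acceptable} if
\begin{equation}
\int w^i(e)\,\nu(de)\ge\uw^i\qquad(i=1,\dots,K). \label{eq:acc}
\end{equation}

\begin{theorem}\label{th:main}
Consider any game of Section~\ref{sec:model}, with the full poll and random
commitments.
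\begin{enumerate}
\item[(a)] Every acceptable distribution is the outcome of an SMFE-ML. One
profile of random commitments serves for all of them, and it does not depend on
the rewards or the kernels.
\item[(b)] Some output $e$ satisfies $w^i(e)\ge\uw^i$ for every $i$. Hence there
is an SMFE-ML whose outcome is a single plan and whose response ignores
$\omega^0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
There are three parts. Part~1 (Appendix~\ref{app:fol}) treats the followers, and
Part~2 (Appendix~\ref{app:rec}) identifies what the recursion computes. Part~3
(Appendix~\ref{app:lead}) constructs the commitments, verifies~\eqref{eq:eq} and
proves (b).
\end{IEEEproof}

The converse holds with or without a poll.

\begin{theorem}\label{th:conv}
For every $\cQ$, the outcome of every SMFE-ML is acceptable. With the full poll,
the set of the leaders' equilibrium reward vectors is therefore the nonempty
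compact convex set
\[
\operatorname{conv}\{w:\ (s_1,(w,v))\in W_1\text{ for some }v\}\ \cap\
\{w:\ w^i\ge\uw^i\text{ for all }i\}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\textbf{Remark 1:} In Section~\ref{sec:ex}, investment is optimal only if it is
taxed with probability $p\le1/2$, so $w^1\le5/2$ for every plan. Committing to
$p<1/2$ guarantees $2+p$. Thus $\uw^1=5/2$, and every SMFE-ML gives leader~1
exactly $5/2$.

\textbf{Remark 2:} The set $W_t$ lies in a Euclidean space whose dimension
depends only on $K$ and the sizes of the type sets at date $t$. The
recursion~\eqref{eq:D} runs over families of sets and is not finite-dimensional.
Its factor $\cZ_{1:t-1}$ appears only because policies may use past mean fields.
If they may use only the action history and the current mean field, this factor
can be deleted, and the theorems hold with the same proofs.

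\section{Special case 1: When the poll is coarse or commitments are
deterministic}\label{sec:nopoll}

One game shows that Theorem~\ref{th:main} needs both an uncountable poll and
randomization. It has $K=2$, $M=0$, $T=3$ and $\delta=1$, and the leaders have
no private types. They have a choice only at date~2, when leader $i$ picks
$(\alpha^i,\beta^i)\in\{0,1\}^2$.

The minor followers form groups $0,1,2$ of equal mass. A type consists of the
group and a flag, initially $0$. Members of group~0 choose their flag
$b\in\{0,1\}$ at date~1, and members of the other groups at date~2. A chosen
flag is kept. Let $m_g=3z_3(g,1)$ be the fraction of group $g$ with flag~1. The
mean field at date~2 carries exactly the information $m_0$. The only rewards are
these.
\begin{itemize}
\item At date~2, a member of group $i\in\{1,2\}$ who chooses $b$ receives
$b\,(\alpha^i-(1+\beta^{3-i})/3)$.
\item At date~3, a member of group~0 with flag $b$ receives $b\,(1/2-m_1-m_2)$.
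\item At date~3, with $d=m_1-m_2$, leader~1 receives $(1+3d-4d^3)/2$ and
leader~2 receives $(1-3d+4d^3)/2$.
\end{itemize}
Since $|3d-4d^3|\le1$ on $[-1,1]$, the leaders' rewards lie in $[0,1]$ and add
up to one.

\begin{theorem}\label{th:sharp}
In this game, let $\varepsilon<1/2$.
\begin{enumerate}
\item[(a)] If $\cQ$ is finite or countable, and in particular if there is no
poll, then there is no $\varepsilon$-SMFE-ML.
\item[(b)] For any $\cQ$, there is no $\varepsilon$-SMFE-ML in deterministic
commitments.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

In this game a leader wins by reacting to the mean field more steeply than her
rival, much as in the game of naming the smaller positive number. If steepness
is capped, existence without a poll is a direct application of~\cite{SZ90}. We
record this for comparison and prove it in Appendix~\ref{app:sharp}.

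\begin{proposition}\label{prop:sz}
Consider any game of Section~\ref{sec:model} without a poll. Suppose each leader
is restricted to a nonempty compact subset of $\Sigma^i$, such as the policies
with a given Lipschitz constant. Then the restricted game has an SMFE-ML in
random commitments.
\end{proposition}

\section{Special case 2: Infinite horizon}\label{sec:inf}

Let $T=\infty$ and $\delta<1$, so that $L_t=\bar R/(1-\delta)$. The definitions
of Sections~\ref{sec:model} and~\ref{sec:prelim} are unchanged. For finite $T'$,
run the backward recursion from date $T'+1$, starting from $\cB_{T'+1}$ and
$\{\cZ_{1:T'}\times\cB_{T'+1}\}$. Denote the results by $W_t[T']$ and
$\uw^i[T']$.

\begin{theorem}\label{th:inf}
As $T'\to\infty$, the sets $W_t[T']$ decrease to compact sets $W_t$, and the
numbers $\uw^i[T']$ increase to limits $\uw^i$. The sequence $(W_t)$ is the
largest solution of~\eqref{eq:W} with $W_t\subseteq\cB_t$. With these limits,
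Lemma~\ref{lem:rec} and Theorems~\ref{th:main} and~\ref{th:conv} hold for the
infinite horizon. If the sets, kernels and rewards do not depend on $t$, then
neither does $W_t$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:inf}.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

With one public poll and random commitments, every game of
Section~\ref{sec:model} has an exact SMFE-ML. Its equilibrium outcomes are the
distributions over outputs of~\eqref{eq:W} that meet $K$ thresholds. Without
these additions the thresholds remain necessary, but equilibria may not exist.
The poll must be read with unlimited precision, and Theorem~\ref{th:sharp} shows
that this cannot be avoided in general when followers optimize exactly. We prove
no complexity bound for~\eqref{eq:D}, and we do not treat finite populations or
infinitely many leaders.

\appendices

\section{Part 1: Followers}\label{app:fol}

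The proofs in this appendix cover both finite $T$ and $T=\infty$ with
$\delta<1$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pbe}]
Let one follower $k$ use an arbitrary strategy from some history on, while all
other players use the given prescriptions. Suppose that at $h$, given his
observations, the types of the large players $n\ne k$ are independent with laws
$\pi^n_h$. Given also his action, the probability that they play $(a^n)_{n\ne k}$
and move to types $(\bar x^n)_{n\ne k}$ is
\[
\prod_{n\ne k}\sum_{x^n}\pi^n_h(x^n)\gamma^n_h(a^n|x^n)Q^n_t(\bar x^n|z_h,x^n,a)
=\prod_{n\ne k}\Big(\sum_{x^n}\pi^n_h(x^n)\gamma^n_h(a^n|x^n)\Big)
\pi^n_{ha}(\bar x^n),
\]
by \eqref{eq:bayes} and \eqref{eq:upd}. His own kernel does not involve their
types, and the next mean field is $z_{ha}$. So the same supposition holds at
$ha$ whenever that history has positive probability.

By induction, he faces a Markov decision problem with state $(h,x^k)$. The
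quantity $U^k$ is its expected reward plus the discounted expected value of
$v^k$ at the next state. Hence \eqref{eq:eval} is the evaluation equation of his
prescribed strategy, and \eqref{eq:eval} with \eqref{eq:ic} is the Bellman
equation. Each has a unique solution bounded by $L_t$, because the terminal
values vanish or $\delta<1$. This proves the claim about followers.

The same computation with no player singled out shows that $\pi_h$ is the
conditional law of the large players' types at each $h$ of positive probability.
Iterating the first equation of \eqref{eq:eval} gives the claim about leaders.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:exist}]
Families $(s_h,y_h,\gamma_h,\rho_h)_h$ range over a countable product of compact
metric spaces. Plans form a closed subset, and $w^i$ is a coordinate. The map
$(\sigma^i_h,z_{1:t})\mapsto\sigma^i_h(z_{1:t})$ is jointly continuous, so
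following a policy is a closed relation.

Fix $\sigma$ and $\eta\in(0,1)$. Mix each leader's policy with the uniform
action distribution, giving the latter weight $\eta$. Let $\Lambda_\eta$ be the
set of families $(\gamma^k_h)_{k,h}$ of follower prescriptions whose entries at
date $t$ are at least $e^{-2L_t/\eta}/|\cA^k_t|$. It is a nonempty compact
convex subset of a countable product of lines.

An element of $\Lambda_\eta$ determines, date by date, the mean fields, the
leaders' prescriptions under the perturbed policies, the posteriors and the
beliefs. Every action has positive probability, so \eqref{eq:bayes} has a unique
solution, and all these quantities are continuous on $\Lambda_\eta$. The
solution $(y_h)$ of \eqref{eq:eval} bounded by $L_t$ is also continuous, being a
finite sum or a uniformly convergent series of continuous functions. Hence so is
each $U^k_h$, and $|U^k_h|\le L_t$. The formula
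\[
\tilde\gamma^k_h(b|x^k)=
\frac{\exp(U^k_h(x^k,b)/\eta)}{\sum_{b'}\exp(U^k_h(x^k,b')/\eta)}
\]
thus defines a continuous map from $\Lambda_\eta$ to itself. It has a fixed
point by the Schauder--Tychonoff theorem. At a fixed point put
$\Delta_b=\max_{b'}U^k_h(x^k,b')-U^k_h(x^k,b)$. Then
\[
\max_bU^k_h(x^k,b)-v^k_h(x^k)=\sum_b\gamma^k_h(b|x^k)\Delta_b
\le\sum_b\Delta_be^{-\Delta_b/\eta}\le\eta|\cA^k_t|.
\]
Let $\eta\to0$ along a sequence for which the whole family, including the
posteriors, converges. The limit satisfies \eqref{eq:bayes}--\eqref{eq:ic} and
follows every $\sigma^i$.
\end{IEEEproof}

\section{Part 2: The recursion}\label{app:rec}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:rec}]
(a) An output is a plan by construction. In any plan, backward induction gives
$(s_h,y_h)\in W_t$ for every history $h$ of date $t$. So the plan's own choices
are allowed in the forward recursion.

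(b) Given $\sigma^i$, put $D_h=\cZ_{1:T}\times\cB_{T+1}$ at terminal histories,
and $D_h=\Psi^i_t(\sigma^i_h,(D_{ha})_a)$ at earlier ones. The components of a
policy at different histories can be chosen independently. Unrolling
\eqref{eq:D} therefore shows that $\cD^i_1$ consists exactly of the sets
$D_\emptyset$ obtained from policies $\sigma^i\in\Sigma^i$.

If a plan follows $\sigma^i$, backward induction gives
$(z_{1:t-1},s_h,y_h)\in D_h$ for every $h$, where $z_{1:t-1}$ are the plan's
earlier mean fields along $h$. Conversely, let $(s_1,y)\in D_\emptyset$. Choose
generating data from the definition of $\Psi^i_t$, first at the root and then at
each successor. This produces a plan that follows $\sigma^i$ and has
$y_\emptyset=y$. So the minimum in \eqref{eq:thr} for $D_\emptyset$ is
$G^i(\sigma^i)$. It is attained because, by Lemma~\ref{lem:exist}, the plans
that follow $\sigma^i$ form a nonempty compact set.
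\end{IEEEproof}

\section{Part 3: Leaders}\label{app:lead}

We use Lusin's theorem and the following standard facts~\cite{Ke95}. Every
nonempty compact metric space is a continuous image of $\Xi=\{0,1\}^{\N}$. Any
two uncountable standard Borel spaces are Borel isomorphic. Every Borel
probability on a Polish space is the law of a Borel function of a uniform
variable. Projections of Borel subsets of products of standard Borel spaces are
universally measurable.

\subsection{Random codebooks}

Let $N=2^{K-1}$ and $\Omega=\{1,\dots,2N\}^{\N}$. For each leader $j$, each
$\ell\in\N$ and each nonempty finite word $u_{1:m}$ over $\{1,\dots,2N\}$, let
$\xi^j(\ell,u_{1:m})$ be a fair bit. All these bits are independent, and those
with index $j$ form the seed of leader $j$. Her \emph{codebook} is
\[
\tau^j:\N\times\Omega\to\Xi,\qquad
\tau^j(\ell,u)=\big(\xi^j(\ell,u_{1:m})\big)_{m\ge1}.
\]
It is jointly continuous in the seed and in $(\ell,u)$.

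\begin{lemma}\label{lem:code}
Fix a leader $i$ and a Borel map $g:\N\times\Omega\to\Xi^{K-1}$. Almost surely
there is $(\ell,u)$ with $\tau^{-i}(\ell,u)=g(\ell,u)$.
\end{lemma}
\begin{IEEEproof}
For $K=1$ there is nothing to prove. Otherwise regard a point of $\Xi^{K-1}$ as
a sequence of blocks of $K-1$ bits. Each block has $N$ possible values. Let
$\lambda$ be the uniform product measure on $\Omega$, and fix $\ell$. By Lusin's
theorem there is a compact $F\subseteq\Omega$ with $\lambda(F)\ge1/2$ on which
$g(\ell,\cdot)$ is continuous. Define
\[
F_m=\{u\in F:\ \tau^{-i}(\ell,u)\text{ and }g(\ell,u)\text{ agree in the first }
m\text{ blocks}\},\qquad Y_m=N^m\lambda(F_m).
\]
The sets $F_m$ are compact and decreasing, and each depends on finitely many
bits. Each $u\in F$ belongs to $F_m$ with probability $N^{-m}$, so
$\E Y_m=\lambda(F)\ge1/2$.

Suppose that the longest common prefix of $u,u'\in F$ has length $d$. Their
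prefixes of lengths $1,\dots,m$ comprise $m+\max(m-d,0)\ge2m-d$ distinct words.
For both points to lie in $F_m$, the block at each of these words must take a
prescribed value. Hence $\Pp(u,u'\in F_m)\le N^{d-2m}$. Such pairs have
$\lambda\otimes\lambda$ measure at most $(2N)^{-d}$, and the diagonal has
measure zero. Therefore
\[
\E Y_m^2\le\sum_{d\ge0}N^d(2N)^{-d}=2.
\]
By the Cauchy--Schwarz inequality,
$\Pp(F_m\ne\emptyset)\ge(\E Y_m)^2/\E Y_m^2\ge1/8$. These events decrease in
$m$, so with probability at least $1/8$ every $F_m$ is nonempty. By compactness
the $F_m$ then have a common point $u$, and $\tau^{-i}(\ell,u)=g(\ell,u)$.

For different $\ell$ these events depend on disjoint sets of bits. They are thus
independent, and almost surely at least one occurs.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}}

\emph{Step 1: the commitments.} Fix a Borel surjection
$\chi=(\chi^1,\dots,\chi^K):[0,\frac12]\to\prod_j\Sigma^j_0$, a Borel
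isomorphism $\iota:(\frac12,1]\to\N\times\Omega$, and continuous surjections
$\psi^j:\Xi\to\Sigma^j_0$. Leader $j$ uses
\[
C^j(q)=\begin{cases}\chi^j(q),&q\le1/2,\\
\psi^j\big(\tau^j(\iota(q))\big),&q>1/2.\end{cases}
\]
This is jointly Borel in her seed and $q$. It does not depend on the rewards,
the kernels or $\nu$. Call a commitment $c^j$ \emph{regular} if it equals
$\chi^j$ on $[0,\frac12]$. Every realization of $C^j$ is regular.

\emph{Step 2: punishments.} A plan $e$ defines policies
$\sigma^j[e]\in\Sigma^j_0$ by $\sigma^j[e]_h\equiv\gamma^j_h$, and $e$ follows
each of them. For a leader $i$, let
\[
H^i=\big\{(\sigma^i,\zeta)\in\Sigma^i\times\Xi^{K-1}:\ \text{some }
e\in\cE(\sigma^i,\psi^{-i}(\zeta))\text{ has }w^i(e)\le\uw^i\big\}.
\]
By Lemma~\ref{lem:exist}, $H^i$ is the projection of a closed set along the
compact factor $\cE$. So it is closed.

Each $\sigma^i$ has a nonempty section in $H^i$. Indeed, by
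Lemma~\ref{lem:rec}(b) some plan $e$ follows $\sigma^i$ and has
$w^i(e)=G^i(\sigma^i)\le\uw^i$, and we may take any $\zeta$ with
$\psi^{-i}(\zeta)=\sigma^{-i}[e]$. Identify $\Xi^{K-1}$ with a compact subset of
the real line, and let $\kappa^i(\sigma^i)$ be the least element of the section.
As $H^i$ is closed and $\Xi^{K-1}$ is compact, $\kappa^i$ is lower
semicontinuous, hence Borel.

\emph{Step 3: the response.} Let $\nu$ be acceptable, and let
$\omega^0\mapsto\bar e(\omega^0)$ be a Borel map with law $\nu$. Define $r$ at
$(c,\omega^0)$ as follows.
\begin{enumerate}
\item[(i)] If all commitments are regular, choose $q\le1/2$ with
$\chi(q)=\sigma[\bar e(\omega^0)]$, and play $\bar e(\omega^0)$.
\item[(ii)] If exactly one commitment $c^i$ is not regular, and there are $q$
and $e\in\cE(c(q))$ with $w^i(e)\le\uw^i$, choose such a pair.
\item[(iii)] Otherwise choose $q=0$ and any element of $\cE(c(0))$.
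\end{enumerate}
In cases (ii) and (iii) the choice is made independently of $\omega^0$. By
Lemma~\ref{lem:exist} this defines a response, and the outcome of $(C,r)$
is $\nu$.

\emph{Step 4: deviations.} Let leader $i$ switch to a random commitment
$\hat C^i$. Consider the event
\[
A=\big\{\text{there is }q>1/2\text{ with }
\tau^{-i}(\iota(q))=\kappa^i(\hat C^i(q))\big\}.
\]
It is the projection of a Borel set, so it is measurable for the completed law
of the seeds. For each fixed value of her seed, apply Lemma~\ref{lem:code} with
$g=\kappa^i\circ\hat C^i\circ\iota^{-1}$. Fubini's theorem then gives
$\Pp(A)=1$.

On $A$, some $q$ satisfies $C^{-i}(q)=\psi^{-i}(\kappa^i(\hat C^i(q)))$. By the
definition of $\kappa^i$, the set $\cE(\hat C^i(q),C^{-i}(q))$ contains a plan
with $w^i\le\uw^i$. So if $A$ occurs and her realized commitment is not regular,
case (ii) applies and she receives at most $\uw^i$. If it is regular, she
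receives $w^i(\bar e(\omega^0))$.

The event that her commitment is not regular is also the projection of a Borel
set. It depends only on her seed, so it is independent of $\omega^0$. If its
probability is $p$, the left side of \eqref{eq:eq} is at most
\[
p\,\uw^i+(1-p)\int w^i\,d\nu\le\int w^i\,d\nu,
\]
by \eqref{eq:acc}. This proves (a).

\emph{Step 5: existence.} For $m\ge1$ and each leader $i$, use
Lemma~\ref{lem:rec}(b) to choose $\sigma^i_{(m)}$ with
$G^i(\sigma^i_{(m)})\ge\uw^i-1/m$. By Lemma~\ref{lem:exist} there is a plan
$e_m$ that follows all $K$ of these policies. Then $w^i(e_m)\ge\uw^i-1/m$ for
every $i$. A limit point $e$ of $(e_m)$ in the compact space $\cE$ has
$w^i(e)\ge\uw^i$ for every $i$, and it is an output by Lemma~\ref{lem:rec}(a).
Steps 1--4 with $\bar e\equiv e$ complete the proof of (b).
\hfill$\blacksquare$

\section{The converse}\label{app:conv}

\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}]
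Let $(C,r)$ be an SMFE-ML with outcome $\nu$. By Lemma~\ref{lem:rec}(a), $\nu$
is a distribution on outputs. Let leader $i$ deviate to the constant commitment
$q\mapsto\sigma^i$. Every plan that $r$ can then select follows $\sigma^i$, so
she receives at least $G^i(\sigma^i)$ in every realization. By \eqref{eq:eq},
$\int w^i\,d\nu\ge G^i(\sigma^i)$. Taking the supremum over $\sigma^i$ gives
\eqref{eq:acc}.

The set $\{w(e):e\in\cE\}$ is compact and equals
$\{w:(s_1,(w,v))\in W_1\text{ for some }v\}$. The means of $w$ under
distributions on $\cE$ form exactly its convex hull. The second assertion now
follows from Theorem~\ref{th:main}.
\end{IEEEproof}

\section{Proofs for special case 1}\label{app:sharp}

\begin{IEEEproof}[Proof of Theorem~\ref{th:sharp}]
A policy of leader $i$ affects rewards only through two continuous functions of
$m_0\in[0,1]$:
\[
p^i=\Pp(\alpha^i=1)\in[0,1],\qquad
\theta^i=\tfrac13\big(1+\Pp(\beta^i=1)\big)\in[\tfrac13,\tfrac23].
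\]
Every such pair of functions arises from a policy. In any plan that follows the
two policies, \eqref{eq:ic} implies, for $i=1,2$,
\begin{align*}
p^i(m_0)>\theta^{3-i}(m_0)&\ \Rightarrow\ m_i=1,&
p^i(m_0)<\theta^{3-i}(m_0)&\ \Rightarrow\ m_i=0,\\
m_1+m_2<\tfrac12&\ \Rightarrow\ m_0=1,&
m_1+m_2>\tfrac12&\ \Rightarrow\ m_0=0.
\end{align*}
For $\theta\in[\frac13,\frac23]$ and $\eta\in(0,1)$, let $\sigma_{\theta,\eta}$
be a policy of leader~1 with $\theta^1\equiv\theta$ and
$p^1(m_0)=\min(1,m_0/\eta)$.

\emph{Claim.} If leader~1 uses $\sigma_{\theta,\eta}$ and $p^2-\theta$ has no
zero on $[0,\eta]$, then every plan that follows the two policies gives her
reward~$1$.

If $m_0\ge\eta$, then $p^1(m_0)=1>\theta^2(m_0)$. So $m_1=1$ and $m_0=0$, a
contradiction. Hence $m_0<\eta$. By continuity, $p^2-\theta$ has constant sign
on $[0,\eta]$.
\begin{itemize}
\item If the sign is positive, then $m_2=1$, so $m_0=0$. Then
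$p^1(0)=0<\theta^2(0)$ gives $m_1=0$. Thus $d=-1$.
\item If the sign is negative, then $m_2=0$. Now $m_1<1/2$ would give $m_0=1$,
and $m_1>1/2$ would give $m_0=0$ and then $m_1=0$. Both are contradictions. Thus
$d=1/2$.
\end{itemize}
In both cases $(1+3d-4d^3)/2=1$, which proves the claim.

(a) Fix a random commitment of leader~2, and let $p^2_q$ be the random function
that it selects at $q$. Each of the countably many random variables $p^2_q(0)$
has at most countably many atoms. Choose $\theta\in[\frac13,\frac23]$ that is an
atom of none of them. As $\eta\downarrow0$, the event that $p^2_q-\theta$ has a
zero on $[0,\eta]$ decreases to the null event $\{p^2_q(0)=\theta\}$. Given
$\varepsilon'>0$, we can therefore choose $\eta_q\in(0,1)$ so that the
probabilities of these events have sum at most $\varepsilon'$ over $q\in\cQ$. By
the claim, with probability at least $1-\varepsilon'$ the commitment
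$q\mapsto\sigma_{\theta,\eta_q}$ gives leader~1 reward~$1$, whatever the
response is.

(b) Now $p^2_q$ is deterministic and Borel in $q$. Put $\theta_q=1/3$ if
$p^2_q(0)\ne1/3$, and $\theta_q=2/3$ otherwise. Put $\eta_q=1/l$, where $l\ge2$
is the least integer for which $p^2_q-\theta_q$ has no zero on $[0,1/l]$. Both
are Borel in $q$ and take countably many values. So
$q\mapsto\sigma_{\theta_q,\eta_q}$ is a commitment, and it gives leader~1
reward~$1$ for every response.

Exchanging the two leaders and groups 1 and 2 maps $d$ to $-d$ and leaves the
game unchanged. So in both (a) and (b), each leader can obtain an expected
reward arbitrarily close to~$1$ by deviating. Their rewards add up to one, so
one of them expects at most $1/2$ without deviating. Hence \eqref{eq:eq} fails
for $\varepsilon<1/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:sz}]
The theorem of~\cite{SZ90} is the following. Let finitely many players have
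compact metric strategy spaces, and let a payoff correspondence be bounded and
upper hemicontinuous, with nonempty compact convex values. Then it has a Borel
selection for which the game has a mixed Nash equilibrium.

Consider the tuples $(\sigma,(\lambda_l,e_l)_{l=0}^K)$ in which $\sigma$ is an
allowed profile, $\lambda$ is a probability vector and each
$e_l\in\cE(\sigma)$. By Lemma~\ref{lem:exist} they form a compact metrizable
space. Map each tuple to $(\sigma,\sum_l\lambda_lw(e_l))$. By Carath\'eodory's
theorem, the image of this continuous map is the graph of
$\sigma\mapsto\operatorname{conv}w(\cE(\sigma))$. That graph is thus compact,
and the theorem yields a Borel selection $J$ and a mixed equilibrium.

A continuous surjection between compact metric spaces has a Borel right inverse.
Applying it to $(\sigma,J(\sigma))$ gives Borel maps $\lambda_l(\sigma)$ and
$e_l(\sigma)$. Let the followers use $\omega^0$ to play $e_l(\sigma)$ with
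probability $\lambda_l(\sigma)$. This response gives expected rewards
$J(\sigma)$, so it forms an SMFE-ML together with the mixed equilibrium.
\end{IEEEproof}

\section{Proof for special case 2}\label{app:inf}

\begin{IEEEproof}[Proof of Theorem~\ref{th:inf}]
The operator $\Psi_t$ is monotone, maps compact sets to compact sets, and
satisfies $\Psi_t(\cB_{t+1})\subseteq\cB_t$. So the sets $W_t[T']$ are compact
and decrease in $T'$. Let $W_t$ be their intersection. Monotonicity gives
$\Psi_t(W_{t+1})\subseteq W_t$.

Conversely, let $(s,y)\in W_t$. For each $T'\ge t$, choose generating data whose
continuation pairs lie in $W_{t+1}[T']$. A limit point of these data generates
$(s,y)$ and has its continuation pairs in $W_{t+1}$. Hence \eqref{eq:W} holds,
the forward recursion never stops, and its outputs are plans.

Suppose that sets $V_t\subseteq\cB_t$ satisfy $V_t\subseteq\Psi_t(V_{t+1})$ for
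all $t$. Backward induction gives $V_t\subseteq W_t[T']$ for all $T'\ge t$, so
$V_t\subseteq W_t$. This shows that $(W_t)$ is the largest solution. Taking for
$V_t$ the pairs that occur at date $t$ in a given plan shows that every plan is
an output. This is Lemma~\ref{lem:rec}(a). With time-independent data,
$W_t[T']$ depends only on $T'-t$, so $W_t$ does not depend on $t$.

Next fix $\sigma^i$. Consider the families $(s_h,y_h,\gamma_h,\rho_h)_h$ with
$s_\emptyset=s_1$ and all pairs in the sets $\cB_t$, and require
\eqref{eq:bayes}--\eqref{eq:ic} and $\gamma^i_h=\sigma^i_h(z_{1:t})$ at dates
$t\le T'$ only. These families form a nonempty compact set. Let
$G^i_{T'}(\sigma^i)$ be the minimum of $w^i_\emptyset$ on it. The argument of
Appendix~\ref{app:rec} gives $\uw^i[T']=\sup_{\sigma^i}G^i_{T'}(\sigma^i)$. As
$T'$ grows, these compact sets decrease to the set of plans that follow
$\sigma^i$. So $G^i_{T'}(\sigma^i)$ increases to $G^i(\sigma^i)$. It follows
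that $\uw^i[T']$ is nondecreasing in $T'$ and
\[
\lim_{T'\to\infty}\uw^i[T']=\sup_{T'}\sup_{\sigma^i}G^i_{T'}(\sigma^i)
=\sup_{\sigma^i}G^i(\sigma^i).
\]
This is Lemma~\ref{lem:rec}(b).

There are countably many histories, so $\Sigma^i$ is still Polish and
$\Sigma^i_0$ is still compact. Appendices~\ref{app:lead} and~\ref{app:conv} use
only these facts and Lemmas~\ref{lem:exist}--\ref{lem:code}. They therefore
apply without change.
\end{IEEEproof}

\end{document}
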